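# Data Augmentation Changes the Scaling Exponent: An Exact Law for Feature Removal and Feature Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature learning theory shows that data augmentation helps a network pick up features that it would otherwise miss. We determine how much data this is worth. We study a convolutional network trained by gradient descent on $N$ images, each showing $r$ features drawn from a Zipf law with tail exponent $\alpha$. To every augmentation that rescales, erases and pastes patches we attach an integer $h$: the least number of features whose loss can leave an augmented image without net evidence for its label. For $h\ge1$, we prove that the test error is
$$\tilde\Theta\big(N^{-r\alpha/(h\alpha+1)}\big),$$
and we give the matching law in training time. Without augmentation $h=r$, and the error decays more slowly than $1/N$, even with exponentially long training or an ensemble of polylogarithmic size. At $h=1$ the rate is optimal among all learning algorithms, up to logarithms. Feature removal and feature mixing affect the exponent only through $h$. In particular, two augmentations that each leave the exponent unchanged can make it optimal when combined.

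## 1. Introduction

CutOut (DeVries & Taylor, 2017), Mixup (Zhang et al., 2018) and CutMix (Yun et al., 2019) improve generalization without adding any information to the training set. Li, Pan, Toh and Zhou (2025) proposed that such methods act through two effects, *partial semantic feature removal* and *feature mixing*, and that the two are complementary. In their model each class has two features. Vanilla supervised learning (SL) learns one of them, and SL with removal learns both.

With two features per class, the benefit is all or nothing. This leaves open the quantitative questions behind a unified theory. How many samples is an augmentation worth? How much mixing replaces a given amount of removal? Can a combination achieve something that neither part does?

We answer these questions for multi-view data with a long tail of features. The answers depend on the augmentation through one integer, its *redundancy* $h$. Our contributions are as follows.

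- **An exact scaling law.** We bound the test error of gradient descent from above and below, jointly in sample size and training time. The bounds match up to logarithms for Zipf frequencies (Theorem 4.2). An augmentation of redundancy $h$ makes $N$ images worth about $N^{(r\alpha+1)/(h\alpha+1)}$.
- **The mechanism.** Whatever features the training images show, gradient descent learns no more features, up to logarithms, than are needed to leave fewer than $h$ views of each image unlearned (Theorem 4.3).
- **An exchange rate and a strict complementarity.** Pasting one unit of foreign features is worth erasing one view. Partial removal and weak mixing each have the vanilla exponent, while their composition has the minimax exponent (Corollaries 4.6 and 4.7).

## 2. Related Work

**Data Augmentation.** The idea that deleting features can improve an exponent is due to Wager et al. (2014). For linear empirical risk minimization in a Poisson topic model, they show that dropout raises an *upper bound* on the excess risk to a higher power. Their result assumes balanced weights and has an additive term that vanishes only for long documents. We determine the actual error of a nonconvex training procedure, with and without augmentation, for a constant number of views, and we include mixing. Group symmetries also give quantifiable gains (Tahmasebi & Jegelka, 2023; Waber et al., 2026). Erasing and pasting are not symmetries of the data.

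**Feature Learning Analysis.** The multi-view model and the smoothed ReLU come from Allen-Zhu and Li (2023). Our two-class network is that of Shen et al. (2022), who find a frequency cutoff for learned features when each image has one main feature. Zou et al. (2023), Chidambaram et al. (2023), Oh and Yun (2024) and Li et al. (2025) show that particular augmentations recover features missed by vanilla SL. These works do not determine a learning-curve exponent. The suppression of one feature by another is known as gradient starvation (Tachet et al., 2018; Pezeshki et al., 2021).

**Learning Curves.** Hutter (2021) derives the rate $N^{-\alpha/(\alpha+1)}$ for a lookup table when each example has one Zipf-distributed feature. Cagnetta et al. (2025) find the same exponent for hierarchical data. It is the case $r=1$ of our formula.

## 3. Problem Setup

We write $[n]=\{1,\dots,n\}$ and $\lambda=\log N$, and take $N$ large. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\lambda$. The quantities $r,P,q,\nu,\alpha$ below and the augmentation are fixed, and hidden constants may depend on them.

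### 3.1 Data Distribution

Let $v_1,\dots,v_L\in\mathbb R^d$ be unknown orthonormal features with frequencies $\mu_1\ge\dots\ge\mu_L$ summing to one. Let $\Pi$ project onto their orthogonal complement. Put $R(n)=\sum_{l>n}\mu_l$.

**Definition 3.1 (Long-tailed multi-view data).** A sample $(X,y)\sim\mathcal D$, with $X=(x_1,\dots,x_P)$, is generated as follows.

- **(a)** The label $y\in\{\pm1\}$ is uniform.
- **(b)** For $p\le r$, the patch $x_p=y\,v_{l_p}$ is a *view*. The indices $l_p\sim\mu$ are independent.
- **(c)** For $r<p\le P$, the patch $x_p\sim\mathcal N(0,\nu^2\Pi/d)$ is independent noise, where $\nu\in(0,1]$.

The frequencies are *Zipf* if $\mu_l\propto l^{-(1+\alpha)}$ with $\alpha>0$ and $L\ge N$.

The network ignores the order of patches, so listing the views first is only notation. Noise patches may be as strong as features, and the network can memorize them.

### 3.2 Supervised Learning with Data Augmentation

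**Neural Network.** Fix an integer $q\ge3$. The smoothed ReLU $\phi$ equals $0$ for $z\le0$, equals $z^q/(q\varrho^{q-1})$ on $[0,\varrho]$, and equals $z-(1-1/q)\varrho$ for $z\ge\varrho$. With $\sigma(z)=\phi(z)-\phi(-z)$, the network is
$$F(X)=\sum_{i\in[m]}\sum_p\sigma(\langle w_i,x_p\rangle).$$

**Data Augmentation.** An augmentation $\mathcal A$ is a finitely supported distribution on *templates* $(a,b)\in[0,1]^P\times[0,1]^J$. It draws a template and returns
$$\mathcal A(X)=(a_1x_1,\dots,a_Px_P,\;b_1\epsilon_1x'_1,\dots,b_J\epsilon_Jx'_J).$$
The *donors* $x'_j$ are independent uniform draws from the $NP$ training patches, and the $\epsilon_j$ are independent uniform signs. Since $(X,y)$ and $(-X,-y)$ have the same law, the signs serve to balance the donors exactly between the two classes.

Removal ($\mathcal A_1$) lowers entries of $a$. Mixing ($\mathcal A_2$) has $b\ne0$. Combined methods ($\mathcal A_3$) do both. Vanilla SL has $a\equiv1$ and $b=0$. A zero patch has no effect on $F$, so pasted patches may be thought of as filling erased positions.

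**Supervised Learning.** Given a set $\mathcal Z$ of $N$ independent samples from $\mathcal D$, we run gradient descent with step size $\eta$ on
$$\mathcal L(W)=\mathbb E_{(X,y)\sim\mathcal Z}\,\mathbb E_{\mathcal A}\,\ell\big(yF(\mathcal A(X))\big),\qquad \ell(z)=\log(1+e^{-z}).$$
The kernels start from independent $w_i^{(0)}\sim\mathcal N(0,\sigma_0^2I)$.

Let $\mathrm{Err}^{(t)}_{r'}$ be the probability that $yF^{(t)}(X)\le0$ on a fresh, unaugmented image with $r'$ views and $P-r$ noise patches. The usual test error has $r'=r$. Single-view test data have $r'=1$.

**Assumption 3.2.**

- $\mu_1=\Omega(1)$ and $L\le\mathrm{poly}(N)$.
- $\lambda^2\le m\le\mathrm{polylog}(N)$ and $1/\mathrm{polylog}(N)\le\varrho\le1/(m\lambda)$.
- $\sigma_0=N^{-\Theta(1)}$ and $0<\eta\le\varrho/\lambda$.
- $d\ge L(N\tau/\sigma_0)^3$, where $\tau:=\varrho^{q-1}/\sigma_0^{q-2}$.

Polylogarithmic width, small initialization and large dimension are the usual regime for multi-view analyses. The quantity $\tau=N^{\Theta(1)}$ is the time scale on which a common feature is learned. Assumption 3.2 is in force throughout, and "with high probability" means with probability $1-e^{-\Omega(\lambda^2)}$.

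## 4. Main Results

### 4.1 The Scaling Law

**Definition 4.1 (Redundancy).** The redundancy $h=h(\mathcal A)$ is the least size of a set $S\subseteq[r]$ such that some template of $\mathcal A$ satisfies
$$\sum_{p\in[r]\setminus S}a_p\;\le\;\sum_{j}b_j. \tag{1}$$

We always have $h\le r$, and vanilla SL has $h=r$.

**Assumptions.** Until Section 4.4 we assume $h\ge1$. This says that an image's own features outweigh the pasted ones, as Li et al. (2025) also require.

**Results.** Put $\Phi_l^{(t)}=\sum_i\langle w_i^{(t)},v_l\rangle$, and call $v_l$ *learned* if $\Phi_l^{(t)}\ge1$.

**Theorem 4.2.** *With high probability, the following holds for all $t$ with $\tau\le\eta t\le e^{\tau}$. Let*
$$M=\min\{N,\eta t/\tau\},\qquad n=\min\{n'\in\mathbb Z_{\ge1}:\ n'\ge M\,R(n')^h\}.$$

***(a) Feature learning.*** *At most $\tilde O(n)$ features are learned. The unlearned features have total frequency $\tilde O((n/M)^{1/h})$.*

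***(b) Generalization.*** *There is an integer $\Lambda=\mathrm{polylog}(N)$ such that, for each fixed $r'\ge1$,*
$$\Omega\big(R(\Lambda n)^{r'}\big)\le\mathrm{Err}^{(t)}_{r'}\le\tilde O\big((n/M)^{r'/h}\big).$$
*The lower bound also holds for the average output of $\mathrm{polylog}(N)$ networks trained in this way from independent initializations.*

***(c) Scaling law.*** *For Zipf frequencies,*
$$\mathrm{Err}^{(t)}_{r'}=\tilde\Theta\big(M^{-r'\alpha/(h\alpha+1)}\big).$$

The proof is in Appendix D. To see where the exponent comes from, suppose the first $n$ features are learned, so that a view is unlearned with probability $\varepsilon\approx n^{-\alpha}$. A training image keeps supplying gradient only if at least $h$ of its views are unlearned. There are about $N\varepsilon^h$ such images, and each stops supplying gradient once its own features are learned. Learning therefore ends near $n\approx N\varepsilon^h$. A test image fails only if all its views are unlearned, which has probability $\varepsilon^r$.

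For $r=4$ and $\alpha=1$, the errors at $h=4,3,2,1$ are $N^{-4/5}$, $N^{-1}$, $N^{-4/3}$ and $N^{-2}$, up to logarithms. The vanilla exponent $r\alpha/(r\alpha+1)$ is always below one. The exponent at $h=1$ grows linearly in $r$.

The main step is to prove that learning really does stop. This needs no assumption on which features the images show. A *direction* is a feature or a training noise patch. Given $\delta=1/\mathrm{polylog}(N)$, a direction $e$ is *dormant* at time $t$ if $|\langle w_i^{(t)}-w_i^{(0)},e\rangle|\le\delta\sigma_0$ for all $i$. A set $H\subseteq[L]$ *exposes* an image if at least $h$ of its views lie outside $H$. Let $\beta(H)$ be the fraction of training images that $H$ exposes.

**Theorem 4.3.** *Fix the view indices of the training images arbitrarily. With high probability over the noise and initialization, for all $t$ with $1\le\eta t\le e^\tau$, the number of directions that are not dormant is*
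$$\tilde O\Big(\min_{H\subseteq[L]}\big\{|H|+\beta(H)\,\eta t/\tau\big\}\Big).$$

For vanilla SL, the sets with $\beta(H)=0$ are the hitting sets of the training images. Thus the "lottery winning" effect of Allen-Zhu and Li (2023) has a general form: the network learns essentially no more features than a minimum hitting set contains.

No algorithm improves on the exponent at $h=1$.

**Proposition 4.4.** *For Zipf frequencies and any learning algorithm, there is a choice of orthonormal features for which the expected test error from $N$ samples is $\Omega(N^{-r\alpha/(\alpha+1)})$.*

### 4.2 Feature Removal with $\mathcal A_1$

Erasing $c\le r-1$ uniformly random patches gives $h=r-c$. Each further erased patch strictly improves the exponent, and $c=r-1$ is optimal. In contrast, multiplying patches by positive factors leaves $h=r$, however small the fixed factors are.

For removal, the law also holds for the $k$-class network used by Allen-Zhu and Li (2023) and Li et al. (2025). In that setting the label is uniform on $[k]$, the $kL$ features $v_{c,l}$ are orthonormal, and the views of a class-$y$ image are $v_{y,l_p}$. The outputs are $F_c(X)=\sum_{i,p}\phi(\langle w_{c,i},x_p\rangle)$, and the loss is softmax cross-entropy. A feature is learned if $\Phi_{c,l}=\sum_i[\langle w_{c,i},v_{c,l}\rangle]^+\ge1$.

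**Theorem 4.5.** *For fixed $k\ge2$ and every augmentation with $b=0$ and $h\ge1$, the conclusions of Theorem 4.2 for a single network hold in the $k$-class setting.*

### 4.3 Feature Mixing with $\mathcal A_2$ and Combined Effects via $\mathcal A_3$

In the next two corollaries the frequencies are Zipf and $N\tau\le\eta t\le e^\tau$. Both follow from Theorem 4.2(c) by evaluating (1).

**Corollary 4.6 (Exchange rate).** *Suppose $\mathcal A$ erases $c\ge0$ uniformly random patches and pastes total strength $B=\sum_jb_j<r-c$. With high probability the test error is $\tilde\Theta(N^{-r\alpha/(h\alpha+1)})$, where*
$$h=r-c-\lfloor B\rfloor .$$

Mixing alone therefore increases feature diversity and improves accuracy on clean data once $B\ge1$.

**Corollary 4.7 (Complementarity).** *Let $r\ge2$. Let $\mathcal A_1$ multiply $r-1$ uniformly random patches by $1/(2r)$, let $\mathcal A_2$ paste one patch with strength $1/2$, and let $\mathcal A_3$ do both. With high probability:*

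- *Vanilla SL, SL with $\mathcal A_1$ and SL with $\mathcal A_2$ all have test error $\tilde\Theta(N^{-r\alpha/(r\alpha+1)})$.*
- *SL with $\mathcal A_3$ has test error $\tilde\Theta(N^{-r\alpha/(\alpha+1)})$.*

Indeed, under $\mathcal A_1$ or $\mathcal A_2$ any single view outweighs what is pasted, so $h=r$. Under $\mathcal A_3$ at least one view keeps full strength, so $h\ge1$. If it is the only such view, deleting it leaves $(r-1)/(2r)<1/2$, so $h=1$.

### 4.4 Augmentations That Can Destroy the Label

Stronger augmentations have $h=0$. With early stopping, they also attain the optimal exponent.

**Theorem 4.8.** *Let the frequencies be Zipf. Suppose some template satisfies (1) with $S=\{p_0\}$ and $a_{p_0}>0$. The other templates are arbitrary, and $h=0$ is allowed. There is $\Lambda=\mathrm{polylog}(N)$ such that, with high probability, for all $t$ with $\tau\le\eta t\le N\tau/\Lambda$,*
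$$\mathrm{Err}^{(t)}_{r'}=\tilde\Theta\big((\eta t/\tau)^{-r'\alpha/(\alpha+1)}\big).$$

Consider an augmentation that treats all $P$ positions symmetrically and never erases the whole image. If $h=0$, a template witnessing this either keeps a view or can be permuted to keep exactly one. Hence Theorems 4.2 and 4.8 together cover every such augmentation.

**Discussion.** Redundancy also accounts for the constants in Li et al. (2025). Take $r=2$, and regard one of their noisy features as a pasted patch. Their three assumptions then correspond to the following templates.

| | View strengths | $b$ | Their condition | $h$ |
|---|---|---|---|---|
| $\mathcal A_1$ | $(1,\,C_1)$ | $0.4$ | $C_1<0.4$ | 1 |
| $\mathcal A_2$ | $(1-C_2,\,1-C_2)$ | $0.4+C_3$ | $C_2+C_3<0.6$ | 2 |
| $\mathcal A_3$ | $(1-C_2,\,C_1-C_2)$ | $0.4+C_3$ | $C_1<0.4+C_2+C_3$ | 1 |

They obtain both features in exactly the cases with $h=1$. The two data models differ, so neither set of theorems formally contains the other.

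## 5. Conclusion

On long-tailed multi-view data, augmentation changes the exponent of the learning curve. Gradient descent stops acquiring features once it has enough to fit the augmented images. Removal and mixing both raise the number that is enough, and the redundancy measures their joint effect.

**Limitations and Future Work.**

- **(a)** Our raw images contain no off-class features, their views are independent, and their noise occupies separate patches.
- **(b)** Mixing is analyzed for two classes, with hard labels and independent donors. Pixelwise Mixup, and CutMix with several patches from one donor, are not covered.
- **(c)** The lower bounds in Theorem 4.2 concern gradient descent from small initialization. Only Proposition 4.4 applies to all algorithms.
- **(d)** The results are asymptotic, and we report no experiments.

## References

- Allen-Zhu, Z. and Li, Y. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. ICLR, 2023.
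- Bar-Yehuda, R. and Even, S. A linear-time approximation algorithm for the weighted vertex cover problem. J. Algorithms, 1981.
- Cagnetta, F., Kang, H., and Wyart, M. Learning curves theory for hierarchically compositional data with power-law distributed features. arXiv:2505.07067, 2025.
- Chidambaram, M., Wang, X., Wu, C., and Ge, R. Provably learning diverse features in multi-view data with Midpoint Mixup. ICML, 2023.
- DeVries, T. and Taylor, G. Improved regularization of convolutional neural networks with Cutout. arXiv:1708.04552, 2017.
- Hutter, M. Learning curve theory. arXiv:2102.04074, 2021.
- Li, J., Pan, J., Toh, K.-C., and Zhou, P. Towards understanding why data augmentation improves generalization. arXiv:2502.08940, 2025.
- Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- Oh, J. and Yun, C. Provable benefit of Cutout and CutMix for feature learning. NeurIPS, 2024.
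- Pezeshki, M. et al. Gradient starvation: a learning proclivity in neural networks. NeurIPS, 2021.
- Shen, R., Bubeck, S., and Gunasekar, S. Data augmentation as feature manipulation. ICML, 2022.
- Tachet, R. et al. On the learning dynamics of deep neural networks. arXiv:1809.06848, 2018.
- Tahmasebi, B. and Jegelka, S. The exact sample complexity gain from invariances for kernel regression. NeurIPS, 2023.
- Waber, J., Piccolo, V., Dandi, Y., and Krzakala, F. Symmetry-aware feature learning: a polynomial separation for multi-index models. arXiv:2610.08420, 2026.
- Wager, S., Fithian, W., Wang, S., and Liang, P. Altitude training: strong bounds for single-layer dropout. NeurIPS, 2014.
- Woodworth, B. et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
- Yun, S. et al. CutMix: regularization strategy to train strong classifiers with localizable features. ICCV, 2019.
- Zhang, H., Cisse, M., Dauphin, Y., and Lopez-Paz, D. mixup: beyond empirical risk minimization. ICLR, 2018.
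- Zou, D., Cao, Y., Li, Y., and Gu, Q. The benefits of Mixup for feature learning. ICML, 2023.

## Appendix A. Notation and High-Probability Events

Since $F$ is odd, we may multiply each image by its label and assume that all labels are $+1$. This preserves the laws of the noise and of the signs $\epsilon_j$.

Below, $\mathbb E$ averages over a random augmented training image. We write $F$ for the current output on that image and $g=g(F)=1/(1+e^F)=-\ell'(F)$. Let $Q=P+J$, and let $z_0$ be the least nonzero entry of any template. Define
$$u_{i,l}=\langle w_i,v_l\rangle,\qquad f_l(z)=\sum_i\sigma(zu_{i,l}),\qquad \Delta^{(t)}=W^{(t)}-W^{(0)},\qquad Y^{(t)}=\eta\sum_{s<t}\mathbb E[g^{(s)}].$$
For a direction $e$, let $n_e$ count the patches of the augmented image that are nonzero multiples of $e$. Then $\sum_en_e\le Q$.

The activation satisfies $\sigma'(u)=\min\{1,|u|/\varrho\}^{q-1}$ and, for $z\in[0,1]$,
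$$|\sigma(u)|\le|u|,\quad|\sigma(u)-u|\le\varrho,\quad|u\sigma'(u)-\sigma(u)|\le\varrho,\quad z^{q-1}\sigma'(u)\le\sigma'(zu)\le\sigma'(u). \tag{2}$$
We use freely that $m\varrho\le1/\lambda$ and $\sigma_0\,\mathrm{polylog}(N)=o(\varrho)$.

Call feature $l$ *misleading* if $\sum_i\mathrm{sgn}(u^{(0)}_{i,l})\,|u_{i,l}^{(0)}/\sigma_0|^q\le-1$. For $S\subseteq[r]$ and $U\subseteq[L]$, let $N(S,U)$ count the training images with $l_p\in U$ for $p\in S$ and $l_p=1$ for $p\in[r]\setminus S$.

**Claim A.1.** *With high probability, all of the following hold.*

- **(E1)** *For all $i$, all directions $e$ and all distinct training noise patches $\xi,\xi'$,*
$$|\langle w_i^{(0)},e\rangle|\le\lambda\sigma_0,\quad\|w_i^{(0)}\|\le2\sigma_0\sqrt d,\quad\|\xi\|^2\le2,\quad|\langle\xi,\xi'\rangle|\le\lambda/\sqrt d.$$
*Also, $\max_iu_{i,l}^{(0)}\ge\sigma_0$ for every $l$.*
- **(E2)** *For every integer $x\in[\lambda^2,L]$, at least $x/3$ of the first $x$ features are misleading.*
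- **(E3)** *For every $n\le L$, the set $[n]$ exposes at most $2^{r+1}NR(n)^h+\lambda^2$ training images.*
- **(E4)** *For all $S\subseteq[r]$, $n\le L$ and $U\subseteq[n]$,*
$$N(S,U)\ge\tfrac12N\mu_1^{r-|S|}\mu(U)^{|S|}-4(n+\lambda^2).$$
- **(E5)** *Each $v_l$ occurs at most $2rN\mu_l+\lambda^2$ times in $\mathcal Z$. If $N\mu_l\ge\lambda^2$, then $N(\{p\},\{l\})\ge N\mu_1^{r-1}\mu_l/2$ for all $p\le r$. In particular, a constant fraction of the training patches equal $v_1$.*

*Proof.* (E1) follows from Gaussian tail bounds, from $\Pr[\mathcal N(0,1)<1]^m=e^{-\Omega(\lambda^2)}$, and from a union bound over $\mathrm{poly}(N)$ events. It does not involve the view indices.

Features are misleading independently, with probability tending to $1/2$ by the central limit theorem. Hoeffding's inequality gives (E2).

A binomial variable $Z$ with mean $\bar Z$ satisfies $\Pr[Z\ge2\bar Z+x]\le e^{-x}$ and $\Pr[Z\le\bar Z/2]\le e^{-\bar Z/8}$. These bounds give (E5). They also give (E3), because an image is exposed by $[n]$ with probability at most $2^rR(n)^h$.

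The inequality in (E4) is trivial unless the mean of $N(S,U)$ exceeds $8(n+\lambda^2)$. In that case it fails with probability at most $e^{-n-\lambda^2}$. Sum over the $2^n$ sets $U$, then over $n$ and $S$. ∎

We work on these events from now on. Appendix B and Lemmas C.1 and C.2 use only (E1).

## Appendix B. Gradient Calculations and Function Approximation

The claims in this section do not require $h\ge1$.

**Claim B.1 (Feature update).** *One step changes $u=u_{i,l}$ by $\eta\,\mathbb E[g\,D_l(u)]$, where*
$$D_l(u)=\sum_{p\le r:\,l_p=l}a_p\sigma'(a_pu)-\sum_{j:\,x'_j=v_l}\kappa_j\,b_j\sigma'(b_ju).$$
*Here $\kappa_j$ has the sign of $f_l(b_j)$, and $|\kappa_j|\le\min\{1,|f_l(b_j)|\}$.*

*Proof.* By orthogonality, only multiples of $v_l$ contribute. The image's own views give the first sum. A slot with donor $v_l$ contributes $g\,\epsilon_jb_j\sigma'(b_ju)$.

Condition on everything except $\epsilon_j$. Then $F=F_0+\epsilon_jf$ with $f=f_l(b_j)$. The conditional mean of $\epsilon_jg$ is $-\kappa_j$ times that of $g$, where
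$$\kappa_j=\frac{g(F_0-f)-g(F_0+f)}{g(F_0-f)+g(F_0+f)}=\tanh\frac{\log g(F_0-f)-\log g(F_0+f)}2 .$$
The claim follows because $\log g$ is decreasing and $1$-Lipschitz. ∎

**Claim B.2 (Function approximation and sign).** *At all times, $|f_l(z)-z\Phi_l|\le m\varrho$ and $\Phi_l\ge-2m\varrho/z_0$. One step changes $\Phi_l$ by at most $m\varrho$.*

*Proof.* The first bound follows from (2). One step changes $\Phi_l$ by at most $Qm\eta\le m\varrho$, and initially $|\Phi_l|\le m\lambda\sigma_0\le m\varrho$.

Suppose $\Phi_l\le-m\varrho/z_0$. Then $f_l(b_j)\le0$ for every $j$, so every $\kappa_j$ in $D_l$ is nonpositive. By Claim B.1, $\Phi_l$ does not decrease in that step. The lower bound follows by induction. ∎

The next claim is a version of the usual norm calculation for homogeneous networks (see Lyu & Li, 2020).

**Claim B.3 (Loss and norm).** *The loss $\mathcal L^{(t)}$ is nonincreasing in $t$. If $\eta t\ge1$, then*
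$$\tfrac12\|\Delta^{(t)}\|_F^2+\eta\sum_{s<t}\mathcal L^{(s)}\le(1+\log\eta t)\,Y^{(t)}+1. \tag{3}$$

*Proof.* We have $\|\nabla F\|^2=O(m)$, and $\nabla F$ is $O(1/\varrho)$-Lipschitz. Hence $\nabla\mathcal L$ is $O(1/\varrho)$-Lipschitz, and $\eta\le\varrho/\lambda$ gives monotonicity.

By (2), $|\langle\nabla F,W\rangle-F|\le Qm\varrho$. By (E1), $|\langle\nabla F,W^{(0)}\rangle|\le Qm\lambda\sigma_0$. Also $\eta\|\nabla\mathcal L\|^2\le O(\eta m)\,\mathbb E[g]$. All three coefficients are $o(1)$, so expanding the square gives
$$\tfrac12\|\Delta^{(s+1)}\|_F^2-\tfrac12\|\Delta^{(s)}\|_F^2\le\eta\,\mathbb E[g(F+1)].$$
For every $\theta\ge0$,
$$gF+\ell(F)=-g\log g-(1-g)\log(1-g)\le g\log(e/g)\le\theta g+e^{-\theta}.$$
Take $\theta=\log\eta t$ and sum over $s<t$. ∎

We next change variables so that the slow escape from initialization becomes a fixed cost per feature. This follows the mirror-descent view of small initialization (Woodworth et al., 2020). Let
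$$u_l^*=\max_iu_{i,l},\qquad\psi(u)=\int_{\sigma_0}^u\frac{dx}{\sigma'(z_0x)}\quad(u>0).$$

**Claim B.4 (Potential).** *Initially $\psi(u_l^*)\ge0$. For $u>0$ and $z\in[z_0,1]$,*
$$\psi(u)\le O(\tau)+u,\qquad1\le\psi'(u)\sigma'(zu)\le z_0^{1-q}. \tag{4}$$
*The value $u_l^*$ stays positive. If $u=u_l^*$ and $u'$ is the next value of a coordinate attaining this maximum, then the change in $\psi(u_l^*)$ is at least*
$$\psi(u')-\psi(u)=(1+O(1/\lambda))\,\psi'(u)(u'-u). \tag{5}$$

*Proof.* The initial bound follows from (E1). We have $\psi'(x)=\max\{1,(\varrho/(z_0x))^{q-1}\}$. Integrating gives the first part of (4), and (2) gives the second.

Claim B.1 gives $|u'-u|\le\eta Q\sigma'(u)\le\eta Qu/\varrho\le Qu/\lambda$. So $u'>0$, and $\psi'$ varies by a factor $1+O(1/\lambda)$ between $u$ and $u'$. Finally, the new maximum is at least $u'$, and $\psi$ is increasing. ∎

## Appendix C. Main Lemmas

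### C.1 The Total Gradient Is Bounded by Any Cover

The following argument is an analogue of weak duality in the covering algorithm of Bar-Yehuda and Even (1981). The accumulated values of $g$ play the role of dual variables.

**Lemma C.1.** *If $h\ge1$ and $1\le\eta t\le e^\tau$, then every $H\subseteq[L]$ satisfies*
$$Y^{(t)}=O\big(\tau|H|+\beta(H)\,\eta t\big).$$
*In particular, $Y^{(t)}=O(N\tau)$.*

*Proof.* Fix $l\in H$ and put $u=u_l^*$. By (4), each own view contributes at least $a_p$ to $\psi'(u)D_l(u)$. We claim that each pasted copy of $v_l$ contributes at least $-b_j$. This is clear if $b_j=0$ or $\kappa_j\le0$. Otherwise there are two cases.

- If $z_0u\ge\varrho$, then $\psi'(u)=\sigma'(b_ju)=1$ and $\kappa_j\le1$.
- If $z_0u<\varrho$, then $\kappa_j\le f_l(b_j)\le mu\le m\varrho/z_0=o(1)$. By (4), $\kappa_j\psi'(u)\sigma'(b_ju)\le1$.

Also $|\psi'(u)D_l(u)|\le z_0^{1-q}n_{v_l}$, which controls the error term in (5). Summing (5) over $l\in H$, one step changes $\Psi=\sum_{l\in H}\psi(u_l^*)$ by at least
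$$\eta\,\mathbb E\Big[g\Big(\sum_{p\le r:\,l_p\in H}a_p-\sum_jb_j-O(1/\lambda)\Big)\Big].$$

There are finitely many templates. So by Definition 4.1 there is a constant $\gamma>0$ such that the difference of the two sums is at least $\gamma$ on every unexposed image. On exposed images it is at least $-J$. Since $0\le g\le1$, the change in $\Psi$ is at least $\frac\gamma2\eta\,\mathbb E[g]-O(\eta\beta(H))$.

Sum over the steps and use (4):
$$\tfrac\gamma2Y^{(t)}\le O\big(\tau|H|+\beta(H)\eta t\big)+\sum_{l\in H}u_l^{*(t)}.$$
By (E1) and Cauchy–Schwarz, the last sum is at most $|H|\lambda\sigma_0+\sqrt{|H|}\,\|\Delta^{(t)}\|_F$. Since $\log\eta t\le\tau$, inequality (3) gives $\|\Delta^{(t)}\|_F^2\le4\tau Y^{(t)}+2$. By the AM–GM inequality, the last sum is therefore at most $\frac\gamma4Y^{(t)}+O(\tau|H|)$. Rearranging proves the first statement.

For the second, let $H$ consist of all features in $\mathcal Z$. Then $|H|\le rN$ and $\beta(H)=0$. ∎

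### C.2 Directions That Receive Little Gradient Are Dormant

Define the *load* of a direction $e$ by $Y_e^{(t)}=\eta\sum_{s<t}\mathbb E[g^{(s)}n_e]$. The loads sum to at most $QY^{(t)}$.

**Lemma C.2.** *Suppose $Y^{(t)}=O(N\tau)$. If $Y_e^{(t)}\le\delta\tau/(4(2\lambda)^{q-1})$, then $e$ is dormant at time $t$. Consequently, at most $\tilde O(Y^{(t)}/\tau)$ directions are not dormant.*

*Proof.* We show by induction that $e$ is dormant at each time $s\le t$. If it was dormant at all earlier times, then at those times $|\langle w_i,e\rangle|\le2\lambda\sigma_0$. Hence
$$\sigma'(\langle w_i,e\rangle)\le(2\lambda\sigma_0/\varrho)^{q-1}=(2\lambda)^{q-1}\sigma_0/\tau.$$
By (E1), a patch that is a multiple of $e$ has inner product at most $2$ with $e$ in absolute value. For every other patch the bound is $\lambda/\sqrt d$. Thus
$$|\langle w_i^{(s)}-w_i^{(0)},e\rangle|\le2(2\lambda)^{q-1}\frac{\sigma_0}\tau\,Y_e^{(t)}+\frac{Q\lambda}{\sqrt d}\,Y^{(t)}.$$
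The first term is at most $\delta\sigma_0/2$. The second is $o(\delta\sigma_0)$ by the assumption on $d$. ∎

**Proof of Theorem 4.3.** Combine Lemmas C.1 and C.2. ∎

### C.3 From Features to Test Error

From now on, take $\delta=1/(2mq(2\lambda)^{q-1})$.

**Lemma C.3.** *Suppose $1\le\eta t\le e^\tau$ and $Y^{(t)}=O(N\tau)$.*

***(a)*** *For every constant $c>0$,*
$$\mathrm{Err}_{r'}^{(t)}\le\mu(\{l:\Phi^{(t)}_l<c\})^{r'}+e^{-\Omega(\lambda^2)}.$$

***(b)*** *If at most $D$ features are not dormant, then*
$$\mathrm{Err}_{r'}^{(t)}\ge\tfrac12\big(R(\lceil6D+\lambda^2\rceil)/6\big)^{r'}.$$

*Proof.* (a) By (3), $\|\Delta^{(t)}\|_F^2=O(N\tau^2)\le\sigma_0^2d$, so $\|w_i^{(t)}\|\le3\sigma_0\sqrt d$. The inner product of a kernel with a fresh noise patch is therefore Gaussian with standard deviation at most $3\sigma_0$. Except with probability $e^{-\Omega(\lambda^2)}$, the noise patches change the output by at most $Pm\lambda\sigma_0=o(1)$.

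By Claim B.2, every view contributes at least $-o(1)$, and a view with $\Phi_l\ge c$ contributes at least $c-o(1)$. One such view makes the output positive.

(b) Let $\mathcal B$ be the set of dormant misleading features. For $l\in\mathcal B$, all coordinates satisfy $|u_{i,l}|\le2\lambda\sigma_0\le\varrho$. The mean value theorem gives
$$f_l(1)\le\frac{\sigma_0^q}{q\varrho^{q-1}}\big(-1+mq(2\lambda)^{q-1}\delta\big)<0.$$
Put $x_0=\lceil6D+\lambda^2\rceil$. We may assume $x_0\le L$, since otherwise $R(x_0)=0$. By (E2), $|\mathcal B\cap[x]|\ge x/6$ for $x_0\le x\le L$. With $\mu_{L+1}=0$, summation by parts gives
$$\mu(\mathcal B)=\sum_{x\le L}(\mu_x-\mu_{x+1})\,|\mathcal B\cap[x]|\ge\frac16\sum_{x=x_0}^Lx(\mu_x-\mu_{x+1})\ge\frac{R(x_0)}6.$$
The noise contribution to the test output is symmetric and independent of the views. So an image with all its views in $\mathcal B$ is misclassified with probability at least $1/2$. ∎

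## Appendix D. Proof of Theorem 4.2

**Step 1: total gradient.** Since $R(n)^h\le n/M$ and $M\le N$, (E3) shows that $[n]$ exposes $\tilde O(nN/M)$ images. We apply Lemma C.1 in two cases.

- If $\eta t\le N\tau$, take $H=[n]$. Then $\beta(H)\,\eta t=\tilde O(n/M)\cdot M\tau$.
- Otherwise $M=N$. Add to $[n]$ all features of the exposed images. This gives $|H|=\tilde O(n)$ and $\beta(H)=0$.

In both cases,
$$Y^{(t)}=\tilde O(n\tau). \tag{6}$$

**Step 2: lower bound.** By (6) and Lemma C.2, only $\tilde O(n)$ directions are not dormant. A dormant feature has $|\Phi_l|\le2m\lambda\sigma_0<1$, which proves the first part of (a). Lemma C.3(b) gives the lower bound in (b).

The sum of $K=\mathrm{polylog}(N)$ networks has the same form as one network with $Km$ independently initialized kernels. Define $\delta$ and the misleading features using all $Km$ kernels. Applying (6) and Lemma C.2 to each member, all but $\tilde O(Kn)$ features are dormant in every member. The proof of Lemma C.3(b) then applies unchanged.

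**Step 3: training loss.** Let $t'=\min\{t,\lceil N\tau/\eta\rceil\}$, so that $M\tau\le\eta t'\le N\tau+1$. By Claim B.3 and (6),
$$\mathcal L^{(t)}\le\frac1{t'}\sum_{s<t'}\mathcal L^{(s)}\le\frac{(1+\log\eta t')\,Y^{(t')}+1}{\eta t'}=\tilde O(n/M). \tag{7}$$

**Step 4: unlearned features force loss.** Fix a template and a set $S$ of size $h$ that satisfy (1). Let $U=\{l\le n:\Phi_l^{(t)}<1\}$. Consider an image counted by $N(S,U)$ whose noise patches are all dormant.

By (E5), with probability $\Omega(1)$ the augmentation chooses this template, every donor is $v_1$, and every sign is $-1$. On this event, Claim B.2 gives
$$F\le h+\Big(\sum_{p\in[r]\setminus S}a_p-\sum_jb_j\Big)\Phi_1+o(1)\le h+1.$$
The last step holds because the bracket lies in $[-J,0]$ and $\Phi_1\ge-o(1)$. Each such image therefore contributes $\Omega(1/N)$ to $\mathcal L^{(t)}$.

By Step 2, only $\tilde O(n)$ images have a noise patch that is not dormant. Together with (7), this gives $N(S,U)=\tilde O(nN/M)$. Since (E4) holds for all subsets of $[n]$ at once, $\mu(U)^h=\tilde O(n/M)$.

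The unlearned features have total frequency at most $\mu(U)+R(n)=\tilde O((n/M)^{1/h})$. This completes (a). Lemma C.3(a) gives the upper bound in (b), and its additive term is absorbed because $n/M\ge1/N$.

**Step 5: Zipf frequencies.** Here $R(x)=\Theta(x^{-\alpha})$ for $1\le x\le L/2$. Hence $n=\Theta(M^{1/(h\alpha+1)})$, and $\Lambda n\le N/2\le L/2$ for large $N$. Substituting into (b) gives (c). ∎

## Appendix E. Proof of Theorem 4.5

Set $F=F_y-\log\sum_{c\ne y}e^{F_c}$. The cross-entropy equals $\ell(F)$, and $\nabla F=\sum_c\pi_c\nabla F_c$, where
$$\pi_y=1,\qquad\pi_c=-\frac{e^{F_c}}{\sum_{c'\ne y}e^{F_{c'}}}\quad(c\ne y).$$
Let $\Pi$ project away from all $kL$ features, and read $[n]$ as the first $n$ features of every class. Events (E1) and (E3) hold as before. Event (E4) holds within each class, with $N/k$ in place of $N$. We now check each step of the proof.

**Loss and norm.** The gradient of the loss is still $O(1/\varrho)$-Lipschitz. Also,
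$$\langle\nabla F,W\rangle=\sum_c\pi_cF_c+o(1)\le F+\log k+o(1),$$
since $\sum_c\pi_cF_c-F$ is the entropy of $(|\pi_c|)_{c\ne y}$. So (3) holds with $1+\log k+\log\eta t$ in place of $1+\log\eta t$.

**Total gradient and dormancy.** The feature $v_{c,l}$ occurs only in class $c$. Thus each positive coordinate $\langle w_{c,i},v_{c,l}\rangle$ follows the update in Claim B.1 with no pasted terms. Apply Claim B.4 and Lemma C.1 to the maxima $\max_i\langle w_{c,i},v_{c,l}\rangle$. Lemma C.2 holds for all $km$ kernels, since $|\pi_c|\le1$ and $0\le\phi'\le\sigma'$. This gives (6), (7) and the bound $\tilde O(n)$ on the directions that are not dormant.

**Upper bound.** A patch $zv_{c,l}$ contributes $z\Phi_{c,l}\pm m\varrho$ to $F_c$. For $c'\ne c$, the coordinates $\langle w_{c',i},v_{c,l}\rangle$ never increase, so this patch contributes at most $m\lambda\sigma_0$ to $F_{c'}$. All contributions are nonnegative.

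Since $b=0$, the template in Step 4 erases every view outside $S$. The images used there have $F\le F_y\le h+1$, so that step bounds the unlearned frequency in each class. Test noise is bounded as in Lemma C.3(a). A test image with a learned view then has $F_y\ge1-o(1)$, while every other output is $o(1)$.

**Lower bound.** Call $v_{1,l}$ misleading if
$$\sum_i\Big(\big([\langle w_{1,i}^{(0)},v_{1,l}\rangle]^+\big)^q-\big([\langle w_{2,i}^{(0)},v_{1,l}\rangle]^+\big)^q\Big)\le-\sigma_0^q.$$
The summands are independent and symmetric, so (E2) holds. After halving $\delta$, a dormant misleading feature contributes negatively to $F_1-F_2$.

It remains to treat test noise. The $km$ inner products of the kernels with a fresh noise patch form a centered Gaussian vector with covariance $\nu^2\sigma_0^2(I+E)$. By concentration of the initial Gram matrix, with high probability every entry of $E$ is
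$$O\Big(\frac Ld+\frac\lambda{\sqrt d}+\frac{\|\Delta^{(t)}\|_F}{\sigma_0\sqrt d}\Big)=\tilde O(1/N).$$
The KL divergence from the isotropic Gaussian is $O(\|E\|_F^2)=o(1)$. By Pinsker's inequality, the total variation distance is $o(1)$. Under the isotropic law, the noise contribution to $F_1-F_2$ is symmetric. It is therefore nonpositive with probability at least $1/3$ under the true law.

Hence Lemma C.3(b) holds with $1/(3k)$ in place of $1/2$. Step 5 is unchanged. ∎

## Appendix F. Proof of Theorem 4.8

Put $M=\eta t/\tau\le N/\Lambda$. Since $g\le1$, we have $Y^{(t)}\le N\tau$, so Lemmas C.2 and C.3 apply.

**Lower bound.** A direction that occurs $x$ times in $\mathcal Z$ has load at most $(1+J)xM\tau/N$. Take $\Lambda$ to be a sufficiently large power of $\lambda$. By (E5) and Lemma C.2, every noise patch and every feature with $\mu_l\le1/(\Lambda M)$ is dormant at all times up to $t$. At most $(\Lambda M)^{1/(\alpha+1)}$ features remain. Lemma C.3(b) gives the lower bound.

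**Upper bound.** Fix $l$ with $\mu_l\ge\Lambda/M$, so that $N\mu_l\ge\lambda^2$. Let $c_0\in(0,1)$ be a constant chosen below, and consider a step at which $\Phi_l\le c_0$.

By (E5), the following event has probability $\Omega(\mu_l)$: the image is counted by $N(\{p_0\},\{l\})$, the template is the one in the hypothesis, and all donors are $v_1$ with sign $-1$. As in Step 4, $F\le2$ on this event. So the own-view terms of $\mathbb E[gD_l(u)]$ sum to at least $c_1\mu_l\sigma'(u)$ for every $u$, where $c_1>0$ does not depend on $c_0$.

Each donor equals $v_l$ with probability $O(\mu_l)$, and then $\kappa_j\le c_0+m\varrho$. So the pasted terms subtract at most $O(c_0+m\varrho)\,\mu_l\sigma'(u)$. For small enough $c_0$, every coordinate $u=u_{i,l}$ therefore increases by at least $\frac12c_1\eta\mu_l\sigma'(u)$ in this step.

Until $\Phi_l$ first exceeds $c_0$, no coordinate has decreased. During that period $u_l^*\le c_0+m\lambda\sigma_0$, and so $\psi(u_l^*)=O(\tau)$. By Claim B.4, $\psi(u_l^*)$ grows by $\Omega(\eta\mu_l)$ per step. Hence $\Phi_l$ exceeds $c_0$ at a step $s$ with $\eta s=O(\tau/\mu_l)\le M\tau$.

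Afterwards $\Phi_l$ can decrease only when it is above $c_0$, and by at most $m\varrho$ per step. Thus $\Phi_l^{(t)}\ge c_0/2$. The features with $\mu_l<\Lambda/M$ have total frequency $\tilde O(M^{-\alpha/(\alpha+1)})$. Lemma C.3(a) completes the proof. ∎

## Appendix G. Proof of Proposition 4.4

Let $v_l=s_le_l$, where $e_l$ are standard basis vectors and $s_l$ are independent uniform signs. Suppose none of the views of a test image occurs in the training set. Flip the test label together with the signs of all unseen features. This preserves the joint law and changes neither the training set nor the test image. Any learner therefore errs with conditional probability $1/2$.

Let $V$ be the total frequency of the unseen features, and put $l_0=\lceil(2rN)^{1/(1+\alpha)}\rceil$. For $l>l_0$ we have $\mu_l\le l^{-(1+\alpha)}\le1/(2rN)$. Hence
$$\mathbb E V=\sum_l\mu_l(1-\mu_l)^{rN}\ge\tfrac12R(l_0)=\Omega\big(N^{-\alpha/(\alpha+1)}\big).$$
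By Jensen's inequality, the error averaged over the signs is at least $\frac12\mathbb E[V^r]\ge\frac12(\mathbb EV)^r$. Some choice of signs has at least this expected error. ∎
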